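# Value Envelopes Set the Compression Rate of Offline Data for Online RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline-to-online reinforcement learning when the dataset is discarded and only a $B$-bit summary reaches the online learner. For tabular MDPs with partial coverage, we determine the minimax regret over all summaries and all online algorithms, up to logarithmic factors. With $N$ state–action pairs, horizon $H$ and $T$ episodes, discarding the data adds a term of order

$$\min\Big\{\Delta T,\ \sqrt{\Delta DNT},\ T\sqrt{\Delta DHN/B}\Big\}$$

for budgets between the size of a $Q$-table and the size of the transition model. Here $\Delta$ and $D$ are the initial and maximal widths of the value envelope that the covered pairs leave unresolved. The rate is attained by sending learned envelopes and a subsample of the transitions. Under full coverage, the envelopes alone are minimax optimal. With only $H$ uncovered pairs, every summary of that size can be worthless, although the raw data reduce the regret by a factor $\sqrt{N/H}$. In between, the fraction of the dataset worth keeping is $\Delta D/H^2$.

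## 1 Introduction

### 1.1 Motivation

Offline data can make online reinforcement learning (RL) much cheaper, and most guarantees assume that the online learner keeps the data. Storage, ownership or confidentiality may rule this out. The learner then receives only a summary, such as a policy or a value function.

Reboul and Halconruy (2025) formalize one such scheme. Following the shaping analysis of Gupta et al. (2022), they learn upper and lower bounds on the optimal values, called *value envelopes*, and pass nothing else to the online phase. Their end-to-end guarantee requires full coverage, and its leading $\sqrt T$ term persists however large the dataset is. In their experiments, UCBVI initialized with the raw counts performs better. These limitations could come from the algorithm, from the choice of envelopes as the summary, or from discarding the data at all. We therefore ask:

> *How much of the offline data must be **kept**, and what is lost by keeping only the envelopes?*

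### 1.2 Contributions

We allow the summary to be any $B$-bit function of the dataset.

1. **The minimax regret.** We prove upper and lower bounds that match up to logarithmic factors (Theorems 2 and 3). The regret is the sum of an estimation term, an exploration term and a compression term.
2. **An optimal protocol.** The upper envelope acts as a control variate, so a small subsample is enough to estimate what remains. The resulting bound holds for every Bellman-consistent envelope (Theorem 1).
3. **A barrier for every summary.** There are MDPs on which any summary much smaller than both the model and the online sample is no better than having no data, while the raw data give a polynomial speed-up (Corollary 1). This covers value functions, policies, ensembles and distilled datasets alike.
4. **The compression rate.** We find the least number of bits needed for a given regret (Corollary 2). It is proportional to the product of the two envelope widths, until it reaches the size of the model.

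### 1.3 Organization of the paper

Section 2 defines the model and Section 3 the protocol. Section 4 gives the upper bounds, and Section 5 the lower bounds and their consequences. Section 6 discusses limitations. Complete proofs are in the Appendix.

### 1.4 Related work

**Shaping and advice.** Potential-based shaping is due to Ng et al. (1999). Gupta et al. (2022), Golowich and Moitra (2022) and Reboul and Halconruy (2025) bound the regret given approximate values. Li and Zhang (2026) show that an accurate reference $Q$-function can fail to help in linear MDPs. Their reference is chosen by the adversary and is common to all hard instances. Our lower bound holds against the best summary that the data holder can compute.

**Hybrid RL.** Xie et al. (2021) study fine-tuning from a reference policy. Song et al. (2023), Tan and Xu (2024) and Huang et al. (2025) analyze learners that retain the dataset. The split into covered and uncovered pairs appears in Tan and Xu (2024). Zhou et al. (2024) show empirically that fine-tuning can succeed without the data. Our results say when this can be guaranteed in tabular MDPs.

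**Sharp regret analyses.** We build on UCBVI (Azar et al., 2017), reference functions for variance reduction (Sidford et al., 2018; Zhang et al., 2020), monotone bonuses (Zhang et al., 2021) and inverse-count bonuses (Lee and Oh, 2025). Zhang et al. (2024) prove small-cost regret bounds and remove the burn-in cost by a union bound over doubling "profiles". Lemma 4 adapts that idea so that it pays only for pairs visited often relative to their offline count.

**Communication constraints.** Ziomek et al. (2022) study bit budgets in distributed offline RL, with no online phase. Our lower bound descends from the index problem (Kremer et al., 1999). Parity encodings appear in one-way lower bounds for cut sketches (Cheng et al., 2024) and for estimating expectations (Gopalan et al., 2025). In our setting the receiver can also sample the sender's distributions, and its query must be encoded in a few transitions of the MDP.

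## 2 Statistical setting

**Markov decision process.** The MDP has layers $\mathcal S_1,\dots,\mathcal S_H$ and a terminal state at which all value functions vanish. Action sets may depend on the state, and there are at most $N$ state–action pairs in total. A pair $x=(s,a)$ has a known reward $r(x)\in[0,1]$ and an unknown law $P_x$ on the next layer, supported on at most $\Gamma$ states. We write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ under $P_x$.

In episode $t$, the learner picks a deterministic Markov policy $\pi^t$, possibly at random, and runs it from $s_1^t\sim\rho$. It incurs

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_1^t)-V^{\pi^t}(s_1^t)\big).$$

**Offline data.** A set $\mathcal N$ of at most $m$ pairs is *uncovered* and has no data, where $m\ge1$. Every other pair has $2n$ independent samples from $P_x$, split into two halves of size $n$. Lemma 7 transfers our upper bounds to trajectory data.

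**Identified envelope.** Let $U^\circ(s)$ and $W^\circ(s)$ be the largest and smallest values of $V^\star(s)$ over all kernels that agree with $P$ outside $\mathcal N$, as in a bounded-parameter MDP (Givan et al., 2000). This is the envelope that unlimited data on the covered pairs would give. The instance has *widths* $(\Delta,D)$, with $0<\Delta\le D\le H$, if

$$\mathbb E_{s\sim\rho}\big[U^\circ(s)-W^\circ(s)\big]\le\Delta,\qquad \max_s\big(U^\circ(s)-W^\circ(s)\big)\le D .$$

Every instance has widths $(H,H)$. Under full coverage, $U^\circ=W^\circ$.

**Protocols.** A *sender* maps the dataset to $B$ bits. A *learner* receives these bits and plays $T$ episodes. Both know the states, actions, rewards, $\mathcal N$ and the numerical parameters, and they may share random bits. Let $\mathcal R(B)$ be the minimax expected regret over instances with parameters $(N,H,\Gamma,m,n,\Delta,D)$. Thus $\mathcal R(\infty)$ is the minimax regret when the data are retained.

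Put $\Xi=2NT(n+1)$ and $L=10\ln\Xi$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$, and $c,C$ denote positive absolute constants.

## 3 Method: Envelopes with a Residual Sample

### 3.1 From value envelopes to residual costs

An envelope is a pair of functions $\widetilde W,\widetilde U$ from state–action pairs to $[0,H]$. We set $W(s)=\max_a\widetilde W(s,a)$ and $U(s)=\max_a\widetilde U(s,a)$.

**Assumption 1 (Consistency).** For every pair $x$,

$$\widetilde W(x)\le r(x)+P_xW,\qquad \widetilde U(x)\ge r(x)+P_xU .$$

For $x\in\mathcal N$, moreover, $\widetilde U(x)\ge r(x)+U(y)$ for every state $y$ of the next layer.

Backward induction gives $W\le V^{\pi_W}\le V^\star\le U$, where $\pi_W$ is greedy for $\widetilde W$. For $x=(s,a)$, define

$$f_x(y)=U(s)-r(x)-U(y),\qquad c(x)=P_xf_x\ge0,\qquad G^\pi=U-V^\pi .$$

By telescoping, $G^\pi$ is the expected sum of the costs $c$ under $\pi$. The residual $G^\star=U-V^\star$ satisfies

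$$G^\star(s)=\min_a\big\{c(s,a)+P_{s,a}G^\star\big\},\qquad 0\le G^\star\le U-W. \tag{1}$$

Equation (1) separates two uses of the data. The cost $c(x)$ is the mean of a function that the sender knows, so all samples from $x$ can be summarized for this purpose in one number. The term $P_xG^\star$ involves a function that is only discovered online, so it calls for raw samples. It needs few of them when the envelope is narrow.

### 3.2 A confidence operator

Let $f$ be a function on a layer with $\max f-\min f\le\omega$. Let $\widehat Pf$ and $\widehat{\mathrm{Var}}(f)$ be its empirical mean and biased empirical variance on a sample $y_1,\dots,y_k$. Define

$$\Phi_\omega(f)=\max\Big\{\min f,\ \max_{\eta\in\mathcal G_\omega}\Big[\widehat Pf-2\eta\,\widehat{\mathrm{Var}}(f)-\frac{2L}{\eta k}\Big]\Big\},\qquad 
\mathcal G_\omega=\Big\{\frac1{20\omega j}:j=1,\dots,HT+n\Big\}.$$

For an empty sample, $\Phi_\omega(f)=\min f$. In all cases $\min f\le\Phi_\omega(f)\le\max f$.

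### 3.3 The protocol

The protocol has parameters $b\in\{0,1,\dots,\infty\}$ and $D\le R\le H$. All rounding is to multiples of $1/(HT)$.

**Algorithm 1 (Sender).**

1. Going backwards through the layers, use the first half of the samples of $x$ to set $\widetilde U(x)=r(x)-\Phi_H(-U)$, rounded up, and $\widetilde W(x)=r(x)+\Phi_H(W)$, rounded down.
2. Compute $\Phi_R(f_x)$ on the second half and round it down. Let $c^{\rm off}(x)$ be the maximum of this number and $U(s)-\widetilde U(x)$.
3. Let $b_x$ be the largest power of two not exceeding $\min\{b,n\}$. Set $b_x=0$ if there is none or if $x\in\mathcal N$. Send $\widetilde W$, $\widetilde U$, $c^{\rm off}$ and, for each $x$, the histogram of the first $b_x$ samples of the second half.

A histogram has at most $\min\{b,\Gamma\}$ nonzero entries. The message therefore has length

$$O\big(NL(1+\min\{b,\Gamma\})\big). \tag{2}$$

For $b=0$ it consists of value tables only.

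**Algorithm 2 (Learner).** For each $x$, keep a list made of the $b_x$ received samples followed by the successors of $x$ observed online. In episode $t$:

1. Let $k_t(x)$ be the largest power of two not exceeding the length of the list, or $0$ if the list is empty. Evaluate $\Phi$ at $x$ on the first $k_t(x)$ entries.
2. Going backwards through the layers, set
$$\hat c^{\,t}(x)=\max\{c^{\rm off}(x),\Phi_R(f_x)\},\qquad \widehat G^t(x)=\hat c^{\,t}(x)+\Phi_D(\widehat G^t),$$
$$\widehat G^t(s)=\min\big\{D,\ \min_a\widehat G^t(s,a)\big\}.$$
3. Play $\pi^t(s)\in\arg\min_a\widehat G^t(s,a)$.

The state values $\widehat G^t(s)$ always lie in $[0,D]$. Both algorithms run in time polynomial in $N$, $T$ and $n$.

## 4 Theoretical bounds

### 4.1 Regret bounds

As in Reboul and Halconruy (2025), let $\mathrm{PairEff}=\{(s,a):\widetilde U(s,a)\ge V^\star(s)\}$. For $k\in[0,\infty]$, put

$$d(k)=\min\{|\mathrm{PairEff}|,\ HT/k\}.$$

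**Theorem 1 (Given envelope).** *Fix an envelope satisfying Assumption 1. Suppose that $\mathbb E_\rho[U-W]\le\Delta$, that $U-W\le D$, and that $U$ varies by at most $R$ within each layer, where $0<\Delta\le D\le R\le H$. Let $\sigma=\min\{H,R\sqrt H\}$. Use this envelope in place of step 1 of Algorithm 1. Then, for all $n\ge0$ and all $b$,*

$$\mathbb E\,\mathrm{Regret}(T)\le CL^3\Big(\sigma\sqrt{T\,d(n)}+\sqrt{\Delta T\big(Rm+D\,d(b)\big)}+R\big(d(n)+m\big)+D\,d(b)+1\Big).$$

Take $\mathcal N=\emptyset$, $m=1$ and $n=b=0$. For consistent envelopes, this recovers in expectation the leading term $R\sqrt{TH|\mathrm{PairEff}|}$ of Theorem 1 of Reboul and Halconruy (2025), without their polynomial factors in the number of states. As $n$ grows, this term now vanishes, even when $b=0$ and only values are sent.

For learned envelopes, define

$$\mathrm{Est}=\min\Big\{HT,\ H\sqrt{NT},\ T\sqrt{H^3/n}\Big\},\qquad \mathrm{Exp}=\min\Big\{\Delta T,\ \sqrt{\Delta HmT}\Big\},$$

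$$\mathrm{Comp}(B)=\min\Big\{\Delta T,\ \sqrt{\Delta DNT},\ T\sqrt{\Delta DHN/B}\Big\}.$$

**Theorem 2 (Learned envelope).** *Let $n\ge1$ and $1/T\le\Delta\le D\le H$. If $B\ge CNL$, then*

$$\mathcal R(B)=\widetilde O\big(\mathrm{Est}+\mathrm{Exp}+\mathrm{Comp}(B)\big).$$

*If $B\ge CN\Gamma L$, then $\mathcal R(B)=\widetilde O(\mathrm{Est}+\mathrm{Exp})$.*

### 4.2 Proof sketch

**Two variance budgets.** Along a trajectory, the one-step variances of $U$ sum to $O(H^2)$. Because the costs are nonnegative, those of the residual sum to $O(\Delta D)$, up to a term that can be absorbed. The first budget is paid at sample size $n$ and the second at sample size $b$. They balance at $b=n\Delta D/H^2$.

**Decoupling.** The estimate $\widehat G^t$ depends on the received samples through the learner's own actions. A covering argument would lose a power of $\Gamma$, and compression matters precisely when $b\ll\Gamma$. We instead take a union bound over the times at which the sample sizes double. There are only $\widetilde O(m+d(n)+d(b))$ such times.

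**Offline to online.** The learned envelope is within $\widetilde O(\sqrt{H^3/n}+1/T)$ of the identified one. If this error exceeds $\Delta$, playing $\pi_W$ or ignoring the data is already optimal. Otherwise Theorem 1 applies with widths $\widetilde O(\Delta)$ and $\widetilde O(D)$.

## 5 Optimality

**Theorem 3 (Lower bound).** *In addition to the conditions of Theorem 2, assume*

$$H\ge8\lceil\log_2N\rceil,\qquad N\ge20H,\qquad H\le m\le N,\qquad 3\le\Gamma\le N/H .$$

*Then $\mathcal R(\infty)=\widetilde\Omega(\mathrm{Est}+\mathrm{Exp})$. For $N\le B\le cN\Gamma/\log N$,*

$$\mathcal R(B)=\widetilde\Omega\big(\mathrm{Comp}(B)\big),$$

*even if the sender knows $P_x$ exactly at every covered pair.*

The condition $\Gamma\le N/H$ is no restriction when the layers have equal size. Under the conditions of Theorem 3, the two theorems give

$$
\mathcal R(B)=
\begin{cases}
\widetilde\Theta\big(\mathrm{Est}+\mathrm{Exp}+\mathrm{Comp}(B)\big), & CNL\le B\le cN\Gamma/\log N,\\[2pt]
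\widetilde\Theta\big(\mathrm{Est}+\mathrm{Exp}\big), & B\ge CN\Gamma L .
\end{cases}\tag{3}
$$

In the hard instances, each decision state hides a long random string in its transition law. A few uncovered pairs determine which Fourier coefficient of that string decides the best action. The sender does not know which one will matter, and Parseval's identity limits how many it can describe.

The following consequences of Theorems 2 and 3 are obtained by substitution, under the conditions of Theorem 3.

**Corollary 1 (Summaries can be worthless).** *Let $\Delta=D=H$, $m=H$ and $n\ge T\ge N$. Then $\mathcal R(\infty)=\widetilde\Theta(H\sqrt{HT})$, whereas*

$$\mathcal R(B)=\widetilde\Theta\big(H\sqrt{NT}\big)\qquad\text{for }N\le B\le\min\{HT,\ cN\Gamma/\log N\}.$$

The second rate is the minimax regret with no offline data (Domingues et al., 2021; Zhang et al., 2024). Under full coverage, by contrast, one may take $\Delta=D=1/T$. Then $\mathrm{Comp}(B)\le1$, and sending envelopes alone is optimal up to logarithms and an additive constant.

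**Corollary 2 (Compression rate).** *There is a factor $\Lambda=L^{O(1)}$ with the following property. If $\Gamma\ge\Lambda$ and*

$$\Lambda\,\mathcal R(\infty)/T\ \le\ \varepsilon\ \le\ \min\big\{\Delta,\sqrt{\Delta DN/T}\big\}/\Lambda,$$

*then the least $B$ for which $\mathcal R(B)\le\varepsilon T$ is*

$$\widetilde\Theta\Big(N\min\Big\{\Gamma,\ \frac{H\Delta D}{\varepsilon^2}\Big\}\Big).$$

The statistical accuracy of the dataset is $\varepsilon=\widetilde\Theta(\sqrt{H^3/n})$. When this accuracy lies in the stated range, the answer is $\widetilde\Theta(\min\{N\Gamma,\ nN\cdot\Delta D/H^2\})$ bits. One must keep the equivalent of either the whole model or a fraction $\Delta D/H^2$ of the transitions.

**Remark 1 (Privacy).** Reboul and Halconruy (2025) motivate discarding the data by privacy. The proof of Theorem 3 uses the budget only to bound a mutual information. Suppose that, for each value of the shared bits, the message is $\epsilon_{\rm p}$-differentially private with respect to replacing one transition. Group privacy then bounds this information by $2\epsilon_{\rm p}nN$ (cf. McGregor et al., 2010). For $1\le\epsilon_{\rm p}n\le c\Gamma/\log N$, every such message, of any length, has worst-case regret

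$$\widetilde\Omega\Big(\min\Big\{\Delta T,\ \sqrt{\Delta DNT},\ T\sqrt{\Delta DH/(\epsilon_{\rm p}n)}\Big\}\Big).$$

## 6 Discussion and conclusion

Value envelopes are the first component of an optimal summary, and their widths determine how much else must be sent. Once the envelope has been subtracted, no encoding improves on subsampling by more than logarithmic factors in the worst case.

The characterization (3) has limits. It concerns expected regret with known parameters. It omits budgets below the size of a $Q$-table and a logarithmic window around $N\Gamma$. The lower bound assumes $m\ge H\gtrsim\log N$. Its instances have at most three actions per state, so (3) is sharp in $N$ and for every fixed number of actions $A\ge3$. We do not know whether the compression term is smaller when there are few states and very many actions. We also have no upper bound matching Remark 1.

# Appendix

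**Notation.** We write $k^+=\max\{k,1\}$ and $(z)_+=\max\{z,0\}$. The pair visited at step $h$ of episode $t$ is $x_h^t=(s_h^t,a_h^t)$. Information is measured in nats. Note that $H\le N$, $|\mathcal G_\omega|\le\Xi$ and $e^{-L}=\Xi^{-10}$.

## A Preliminaries: the confidence operator

**Lemma 1.** *Let $P$ be a law on a layer, and let $\max f-\min f\le\omega$ and $\eta\in\mathcal G_\omega$. Put $X=f-Pf$ and*

$$\psi_{P,f}=-\eta X+2\eta^2X^2-5\eta^2\mathrm{Var}_P(f).$$

*(a) For a fixed sample, $\Phi_\omega$ is nondecreasing on functions with values in $[0,\omega]$.*

*(b) We have $Pe^{\psi_{P,f}}\le1$. For every sample of size $k\ge1$,*

$$Pf-\Phi_\omega(f)\le5\eta\,\mathrm{Var}_P(f)+\frac1{\eta k}\Big(2L+\sum_{i\le k}\psi_{P,f}(y_i)\Big). \tag{4}$$

*(c) For fixed $f$ and $k\ge0$ independent samples from $P$, with probability at least $1-2\Xi^{-9}$,*

$$0\le Pf-\Phi_\omega(f)\le5\eta\,\mathrm{Var}_P(f)+\frac{3L}{\eta k^+}\qquad\text{for all }\eta\in\mathcal G_\omega. \tag{5}$$

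*Proof.* (a) The derivative of $\widehat Pf-2\eta\widehat{\mathrm{Var}}(f)$ with respect to $f(y)$ is $\widehat P(y)\big(1-4\eta(f(y)-\widehat Pf)\big)\ge0$. The map $f\mapsto\min f$ is also nondecreasing, and maxima preserve monotonicity.

(b) Put $z=-\eta X+2\eta^2X^2$. Since $|\eta X|\le1/20$, we have $|z|\le1.1\,\eta|X|\le1$. The inequality $e^z\le1+z+z^2$ gives $Pe^z\le1+5\eta^2\mathrm{Var}_P(f)$, which proves the first claim. Inequality (4) follows from $\widehat{\mathrm{Var}}(f)\le\widehat PX^2$.

(c) For $k=0$, use $0\le Pf-\min f\le\omega\le1/\eta$. Let $k\ge1$ and fix $\eta$. By (b) and Markov's inequality, the upper bound fails with probability at most $e^{-L}$.

Next, $e^{z-z^2}\le1+z$ for $|z|\le1/2$, so $Pe^{\eta X-\eta^2X^2}\le1$. Outside an event of probability $e^{-L}$,

$$\widehat PX-\eta\,\widehat{\mathrm{Var}}(f)-\eta(\widehat PX)^2\le\frac L{\eta k}.$$

If $\widehat PX>0$, then $\eta(\widehat PX)^2\le\widehat PX/2$. So in all cases $\widehat PX\le2\eta\widehat{\mathrm{Var}}(f)+2L/(\eta k)$. A union bound over $\eta$ completes the proof. ∎

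**Lemma 2 (Total variance).** *Let $f$ take values in $[0,\omega]$ and vanish at the terminal state. For any kernel, policy and starting state $s$,*

$$\mathbb E\sum_h\mathrm{Var}_{x_h}(f)\le2\omega\Big(f(s)+\mathbb E\sum_h\big(P_{x_h}f-f(s_h)\big)_+\Big).$$

*Proof.* Shifting the summation index gives

$$\mathbb E\sum_h\big[f(s_{h+1})^2-(P_{x_h}f)^2\big]\le\mathbb E\sum_h\big[f(s_h)^2-(P_{x_h}f)^2\big]\le2\omega\,\mathbb E\sum_h\big(f(s_h)-P_{x_h}f\big)_+ .$$

Now use $(z)_+=z+(-z)_+$ and $\mathbb E\sum_h(f(s_h)-P_{x_h}f)=f(s)$. ∎

## B Proof of Theorem 1

### B.1 Preliminary lemmas

For each $x$, draw in advance an infinite independent sequence from $P_x$ that supplies its online successors. Let $Y_{x,1},Y_{x,2},\dots$ be the $b_x$ transmitted samples followed by this sequence. These variables are i.i.d., and the offline and online samples of different pairs are independent.

Let $\mathcal E_1$ be the event that, for every $x$, inequality (5) holds in the following cases:

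- for $f_x$ on the second half of the offline sample, with $\omega=R$;
- for $f_x$ with $\omega=R$, and for $G^\star$ with $\omega=D$, on every prefix of $(Y_{x,i})$ of length at most $n+T$.

There are at most $2\Xi$ nontrivial cases, so $\mathbb P(\mathcal E_1^c)\le4\Xi^{-8}$. Put

$$\bar d=m+d(n)+d(b)\ge1,\qquad \nu=\lceil L\bar d\rceil\le2L\bar d .$$

**Lemma 3 (Optimism and counting).** *On $\mathcal E_1$:*

*(a) $\hat c^{\,t}\le c$, and $\widehat G^t(s)=\min_a\widehat G^t(s,a)\le G^\star(s)$. Every visited pair belongs to $\mathrm{PairEff}$.*

*(b) The visits to any one pair contribute at most $L$ to $\sum_{t,h}1/k_t(x_h^t)^+$, and the whole sum is at most $\nu$.*

*(c) At most $\nu$ couples $(x,t)$ satisfy $k_{t+1}(x)\ne k_t(x)$.*

*Proof.* (a) Consistency gives $U(s)-\widetilde U(x)\le c(x)$, so (5) implies $\hat c^{\,t}\le c$. If $\widehat G^t\le G^\star$ on the next layer, then Lemma 1(a) gives

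$$\widehat G^t(x)\le c(x)+\Phi_D(G^\star)\le c(x)+P_xG^\star.$$

By (1), $\min_a\widehat G^t(s,a)\le G^\star(s)\le D$, which completes the backward induction. A selected pair satisfies $U(s)-\widetilde U(x)\le\widehat G^t(x)\le U(s)-V^\star(s)$, so it lies in $\mathrm{PairEff}$.

(b) A pair is visited at most once per episode. Since $b_x$ is zero or a power of two, its counter leaves the value $k$ after exactly $k^+$ visits at that value. There are at most $2+\log_2(n+T)\le L$ possible values, which proves the first claim.

Uncovered pairs therefore contribute at most $Lm$. Covered pairs have $k_t(x)\ge\min\{b,n\}/2$, so they contribute at most

$$\min\big\{L|\mathrm{PairEff}|,\ 2HT/\min\{b,n\}\big\}\le L\big(d(n)+d(b)\big).$$

(c) Each change accounts for one unit of the sum in (b). ∎

**Lemma 4 (Decoupling).** *Fix $\eta\in\mathcal G_D$. There is an event $\mathcal E_2$ with $\mathbb P(\mathcal E_2^c)\le\Xi^{-8}$ such that, on $\mathcal E_1\cap\mathcal E_2$,*

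$$\sum_{t,h}\big(P_{x_h^t}\widehat G^t-\Phi_D(\widehat G^t)\big)_+\le5\eta\sum_{t,h}\mathrm{Var}_{x_h^t}(\widehat G^t)+\frac{4L^3\bar d}{\eta},$$

*where $\Phi_D$ is evaluated at $x_h^t$ as in episode $t$.*

*Proof.* A *schedule* $\mathbf k=(\mathbf k_t(x))$ starts from $\mathbf k_1(x)=b_x$ and makes at most $\nu$ changes, each a doubling or a step from $0$ to $1$. It is determined by the set of couples $(x,t)$ at which it changes. Hence there are at most $(NT+1)^\nu\le\Xi^\nu$ schedules.

For a fixed schedule, let $\widehat G^{t,\mathbf k}$ be the output of step 2 of Algorithm 2 with prefix lengths $\mathbf k_t(x)$. Its restriction to layer $h+1$ depends only on samples of pairs in layers $h+1,\dots,H$. Define

$$Z^{\mathbf k}(x,t)=\sum_{i\le\mathbf k_t(x)}\psi_{P_x,\widehat G^{t,\mathbf k}}(Y_{x,i}).$$

Let $I$ be a fixed set of at most $\nu$ couples $(x,t)$ whose pairs $x$ are distinct. Condition on the samples of all layers after $h$. The terms of $I$ in later layers are then fixed. Those in layer $h$ are independent, and each has exponential moment at most one by Lemma 1(b). Integrating out layers $1,2,\dots,H$ in this order gives

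$$\mathbb E\exp\sum_{(x,t)\in I}Z^{\mathbf k}(x,t)\le1 .$$

Let $\mathcal E_2$ be the event that this sum is at most $\nu L$ for all $\mathbf k$ and $I$. There are at most $\Xi^\nu$ sets $I$, so $\mathbb P(\mathcal E_2^c)\le\Xi^{2\nu}e^{-\nu L}\le\Xi^{-8}$.

On $\mathcal E_1$ the realized counters form a schedule, by Lemma 3(c). Write $Z(x,t)$ for the corresponding variables, and fix a value $k\ge1$. Let $a_k(x)\in[0,1]$ be the number of visits to $x$ at that value, divided by $k$. Let $Z_k(x)$ be the maximum of $(Z(x,t))_+$ over these visits, or zero if there are none.

Lemma 3(b) gives $\sum_xa_k(x)\le\nu$. Therefore $\sum_xa_k(x)Z_k(x)$ is at most the sum of the $\nu$ largest numbers $Z_k(x)$. On $\mathcal E_2$, this is at most $\nu L$. Summing over the at most $L$ values of $k$ gives

$$\sum_{t,h}\frac{(Z(x_h^t,t))_+}{k_t(x_h^t)^+}\le\nu L^2 .$$

Apply (4) at each visit with a nonempty sample. At the other visits the error is at most $D\le2L/\eta$. The terms other than the variances add up to at most $(2L\nu+\nu L^2)/\eta\le4L^3\bar d/\eta$. ∎

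### B.2 Proof of the theorem

Fix $\lambda,\lambda'\in\mathcal G_R$ and $\eta\in\mathcal G_D$, to be chosen deterministically below. The event $\mathcal E_1\cap\mathcal E_2$ fails with probability $\delta\le5\Xi^{-8}$, so $2H^2T\delta\le1$.

**Regret decomposition.** Define

$$e_h^t=c(x_h^t)+P_{x_h^t}\widehat G^t-\widehat G^t(s_h^t)\le2H,\qquad E=\mathbb E\sum_{t,h}(e_h^t)_+ .$$

The function $\widehat G^t$ is determined before episode $t$. Telescoping therefore gives

$$\sum_t\mathbb E\big[G^{\pi^t}(s_1^t)-\widehat G^t(s_1^t)\big]=\mathbb E\sum_{t,h}e_h^t\le E .$$

Lemma 3(a) gives $\widehat G^t\le G^\star+D\,\mathbf 1_{\mathcal E_1^c}$ on states. Consequently,

$$\mathbb E\,\mathrm{Regret}(T)\le E+1,\qquad\sum_t\mathbb E\,\widehat G^t(s_1^t)\le\Delta T+1 .$$

Writing $F=\Delta T+1+E$, we also obtain $\mathbb E\sum_{t,h}c(x_h^t)\le F$.

**Variances.** We need three bounds.

- Since $P_xU\le U(s)$, Lemma 2 bounds the expected total variance of $U$ in an episode by $2H^2$. It is also at most $HR^2$. Hence $\mathbb E\sum_{t,h}\mathrm{Var}_{x_h^t}(U)\le2\sigma^2T$.
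- For $x\in\mathcal N$, Assumption 1 gives $f_x\ge0$. Hence $\mathrm{Var}_x(U)\le P_x(f_x-\min f_x)^2\le R\,c(x)$. The expected sum of these variances over visits to $\mathcal N$ is at most $RF$.
- Since $c\ge0$, we have $P_{x_h^t}\widehat G^t-\widehat G^t(s_h^t)\le e_h^t$. Lemma 2 gives $\mathbb E\sum_{t,h}\mathrm{Var}_{x_h^t}(\widehat G^t)\le2DF$.

**Errors.** On $\mathcal E_1$, with $x=x_h^t$,

$$(e_h^t)_+\le\big(c(x)-\hat c^{\,t}(x)\big)+\big(P_x\widehat G^t-\Phi_D(\widehat G^t)\big)_+ .$$

By (5),

$$c(x)-\hat c^{\,t}(x)\le
\begin{cases}
5\lambda\,\mathrm{Var}_x(U)+\dfrac{3L}{\lambda\max\{n,k_t(x)^+\}}+\dfrac1{HT}, & x\notin\mathcal N,\\[8pt]
5\lambda'\,\mathrm{Var}_x(U)+\dfrac{3L}{\lambda'k_t(x)^+}, & x\in\mathcal N .
\end{cases}$$

By Lemma 3, the reciprocal counts sum to at most $L\,d(n)$ in the first case and $Lm$ in the second. Add Lemma 4 and take expectations. Rounding and the failure event each contribute at most one, so

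$$E\le2+10\lambda\sigma^2T+(5\lambda'R+10\eta D)F+4L^3\Big(\frac{d(n)}\lambda+\frac m{\lambda'}+\frac{\bar d}\eta\Big).$$

Since $5\lambda'R+10\eta D\le3/4$, the term $E$ inside $F$ can be absorbed:

$$E\le CL^3\Big(1+\lambda\sigma^2T+\frac{d(n)}\lambda+\lambda'R\Delta T+\frac m{\lambda'}+\eta D\Delta T+\frac{\bar d}\eta\Big).$$

**Tuning.** For $A,d>0$, let $j=\lceil\sqrt{A/(\omega^2d)}\rceil$ and $\tau=1/(20\omega j)$. Then $\tau A+d/\tau\le21\sqrt{Ad}+20\omega d$. Choose $\lambda,\lambda',\eta$ in this way, with $(A,d,\omega)$ equal to

$$(\sigma^2T,\,d(n),\,R),\qquad(R\Delta T,\,m,\,R),\qquad(D\Delta T,\,\bar d,\,D).$$

In each case $j\le\lceil\sqrt{\max\{HT,n\}}\rceil\le HT+n$, so the choices lie in the grids. Expanding $\bar d$ and using $\sqrt{\Delta D}\le D\le R\le\sigma$ proves Theorem 1. ∎

## C Proof of Theorem 2

Let $\varepsilon=\sqrt{H^3/n}$.

**Proposition 1 (Offline width).** *With probability at least $1-1/(HT)$, the envelope from step 1 of Algorithm 1 satisfies Assumption 1, and*

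$$U\le U^\circ+\varepsilon',\qquad W\ge W^\circ-\varepsilon',\qquad\text{where }\varepsilon'=C(L\varepsilon+1/T).$$

*Proof.* By induction, both tables take values in $[0,H-h+1]$ on layer $h$. The functions $U$ and $W$ on layer $h+1$ are independent of the samples of layer $h$. Thus (5) holds for $-U$ and $W$ at every pair, except with probability $4N\Xi^{-9}\le1/(HT)$. Its left inequality gives consistency. The condition on $\mathcal N$ holds because $\Phi_H(-U)=-\max U$ on an empty sample.

The width bounds are trivial if $n<H$. Otherwise take $\lambda=1/(20H\lceil\sqrt{n/H}\rceil)$ and $\beta=3L/(\lambda n)+1/(HT)$. Then $\lambda H^2+H\beta=O(L\varepsilon+1/T)$.

Let $P'$ agree with $P$ outside $\mathcal N$ and send each uncovered pair to a maximizer of $U$. At every pair,

$$0\le\widetilde U(x)-r(x)-P'_xU\le5\lambda\,\mathrm{Var}_{P'_x}(U)+\beta .$$

Sum this under $P'$ along the policy greedy for $\widetilde U$. By Lemma 2, $U$ exceeds the value of that policy by at most $10\lambda H^2+H\beta$. That value is at most $U^\circ$.

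Let $P''$ instead send uncovered pairs to a minimizer of $W$. Then

$$e(x):=r(x)+P''_xW-W(s)\le5\lambda\,\mathrm{Var}_{P''_x}(W)+\beta .$$

Let $E_s$ be the expected sum of $(e(x_h))_+$ under $P''$ and its optimal policy, starting from $s$. Telescoping gives $W^\circ(s)-W(s)\le E_s$. Lemma 2 gives $E_s\le10\lambda H(H+E_s)+H\beta$. Since $10\lambda H\le1/2$, we get $E_s\le20\lambda H^2+2H\beta$. ∎

*Proof of Theorem 2.* By (2), we can take $b=\Omega(B/(NL))$, and $b=\infty$ if $B\ge CN\Gamma L$. Put $M=Hm+D\min\{N,HT/b\}$. It suffices to achieve regret

$$\widetilde O\Big(\mathrm{Est}+\min\big\{\Delta T,\sqrt{\Delta TM}\big\}\Big).$$

The second term is at least one, so it absorbs additive constants and the failure event of Proposition 1. The protocol chooses among the following cases using only the parameters.

*Case 1: $\mathrm{Est}=\min\{HT,H\sqrt{NT}\}$.* Ignore the data. Apply Theorem 1 with $\mathcal N=\emptyset$, $m=1$, $n=b=0$, $\widetilde W=0$, and $\widetilde U=H-h+1$ on layer $h$. The regret is $\widetilde O(H\sqrt{NT}+HN)$ and is also at most $HT$. Hence it is $\widetilde O(\mathrm{Est})$.

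In the remaining cases, $\mathrm{Est}=\varepsilon T$ and $\varepsilon\le H$.

*Case 2: $\Delta\le\varepsilon$ or $M\ge\Delta T$.* Play $\pi_W$ in every episode. By Proposition 1, the regret is at most $T\,\mathbb E_\rho[U-W]=\widetilde O((\Delta+\varepsilon)T)$. Under either condition this is within the target.

*Case 3: $\Delta>\varepsilon$ and $M<\Delta T$.* Condition on the first half of the data. Apply Theorem 1 with $R=H$ and with widths

$$\min\{H,\Delta+2\varepsilon'\}=\widetilde O(\Delta),\qquad \min\{H,D+2\varepsilon'\}=\widetilde O(D).$$

The regret is $\widetilde O(\varepsilon T+\varepsilon^2T/H+\sqrt{\Delta TM}+M)$. We conclude using $\varepsilon\le H$ and $M\le\sqrt{\Delta TM}\le\Delta T$. ∎

## D Proof of Theorem 3

### D.1 The hard instances

Auxiliary notation in this section is local. Put $\ell_0=\lceil\log_2N\rceil$ and $J=\lfloor H/(8\ell_0)\rfloor\ge H/(16\ell_0)$. The construction has the following parameters:

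- powers of two $S,g,k$, with $w=gk=2^\ell$, where $S,w\le N/(20H)$ and $\ell\ne1$;
- numbers $v\in(0,H/3]$ and $\kappa,\alpha\in(0,1]$, with $\theta:=g\kappa/(2J)\le1$.

Let $\mathcal J=\{0,1\}^{\log_2g}$ and $\mathcal U=\{0,1\}^{\log_2k}$. For $i,u\in\mathcal U$, put $\chi_i(u)=(-1)^{\langle i,u\rangle}$. An instance is specified by a *query* $q=(j_q,i_q)\in\mathcal J\times\mathcal U=\{0,1\}^\ell$ and by a string $z_s\in\{\pm1\}^{\mathcal J\times\mathcal U}$ for each decision state $s$ defined below.

**Rewards.** Each layer has a winning state and a losing state, each leading to its counterpart in the next layer. The winning state pays $v/\lfloor H/2\rfloor\le1$ in each of the last $\lfloor H/2\rfloor$ layers. All other rewards are zero.

**Rounds.** An episode begins with $J$ rounds. A round starts at the root of a binary tree, whose fair random transitions lead to one of $S$ *decision states*. A decision state $s$ has three actions.

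- The safe action moves to the winning state with probability $1-\kappa$, and otherwise to the losing state.
- Each of the actions $a\in\{\pm1\}$ moves to the *gate* $(j,u,\zeta)\in\mathcal J\times\mathcal U\times\{\pm1\}$ with probability
$$\frac\theta{2w}\big(1+\alpha\,a\,\zeta\,z_s(j,u)\big).$$
With the remaining probability $1-\theta$, the agent *survives* the round.

A surviving agent follows a chain of waiting states to the next root. After the last round, the role of the next root is played by the winning state. The gate $(j,u,\zeta)$ is *lethal for $q$* if $j=j_q$ and $\zeta\chi_{i_q}(u)=-1$.

**Gates when $\ell=0$.** There is only one query. The lethal gate leads to the losing state, and the agent survives the other gate. Put $\phi=1$.

**Gates when $\ell\ge2$.** We use a spot check, so that only a few transitions depend on $q$. The agent declares bits $y_1,\dots,y_\ell$ by its next $\ell$ actions. After declaring $y_e$, it is diverted with probability $1/\ell$ to the *test state* $(e,y_e)$. This state has one action, under which the agent survives if $y_e=q_e$ and loses otherwise. Test states are shared by all gates of a round.

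An agent that is never diverted loses with probability $1/\ell$ if its gate is lethal for the declared string $y$. In all other cases it survives. To implement this rule, the state stores the gate and one of three values: a mismatch with $j$, or the running parity of $\langle i,u\rangle$, where $i$ is the second part of $y$. Put

$$\phi=(1-1/\ell)^\ell/\ell\ge1/(4\ell_0).$$

Declaring $q$ loses with probability $\phi$ at a lethal gate, and never loses at any other gate. A declaration that first differs from $q$ at position $e$ loses with probability at least $(1-1/\ell)^{e-1}/\ell\ge\phi$. So truthful play is optimal. Only the $2\ell J\le H$ test pairs depend on $q$.

**Size.** A round occupies $\log_2S+\ell+2\le2\ell_0$ layers, so all rounds end before any reward is paid. A layer has at most $\max\{3S,12w\}+5\le N/H$ pairs. Each transition has support at most $2w+1$. The states, actions and rewards do not depend on $(z,q)$.

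### D.2 Preliminary lemmas

Put $\hat z_s(q)=k^{-1}\sum_uz_s(j_q,u)\chi_{i_q}(u)$, and let $\mathrm{avg}_s$ denote the average over all $JS$ decision states. For a policy $\pi$, let $a_\pi(s)=\pi(s)$ if this action is $\pm1$, and let $a_\pi(s)=1$ if it is the safe action.

**Lemma 5 (Suboptimality).** *At the initial state,*

$$V^\star-V^\pi\ge\frac{v\phi\kappa\alpha}8\ \mathrm{avg}_s\big(|\hat z_s(q)|-a_\pi(s)\hat z_s(q)\big).$$

*Proof.* Action $a$ at $s$ reaches a lethal gate with probability $\frac\theta{2g}(1-\alpha a\hat z_s(q))$. Put $p=\phi\kappa/(4J)$. The agent then loses in this round with probability at least $p(1-\alpha a\hat z_s(q))$, with equality under truthful play.

Let $\beta_r$ be the average of $1-p+p\alpha\,a_\pi(s)\hat z_s(q)$ over the decision states of round $r$. Define $\beta_r^\star$ in the same way with $|\hat z_s(q)|$ in place of $a_\pi(s)\hat z_s(q)$. Every averaged term lies in $[1-2p,1]$, and

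$$(1-2p)^J\ge1-\kappa/2\ge\max\{1-\kappa,\ 1/2\}.$$

In particular, the safe action is no better than continuing truthfully with arbitrary signs. Backward induction over the rounds gives $V^\pi\le v\prod_r\beta_r$. Truthful play with the best signs gives $V^\star\ge v\prod_r\beta_r^\star$. Replacing one factor at a time,

$$\prod_r\beta_r^\star-\prod_r\beta_r\ge\tfrac12\sum_r(\beta_r^\star-\beta_r).$$

Since $pJ=\phi\kappa/4$, the claim follows. ∎

Now draw $q$ and all $JSw$ coordinates of $z$ independently and uniformly. Whenever $\ell\ge2$, the test pairs will be uncovered. Let $I_0$ be the mutual information between $z$ and the message, given the shared bits.

**Lemma 6 (Information bound).** *If $I_0+Tg\kappa\alpha^2/2\le JSw/24$, then*

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{T\,v\phi\kappa\,\alpha}{28\sqrt k}.$$

*Proof.* For each episode and round, draw in advance a uniform decision state and the outcome of action $+1$ at that state. Call this array the *tape*. The outcome of action $-1$ is obtained by reversing $\zeta$.

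Let $O$ consist of the message, the whole tape, the shared bits, the learner's coins and all remaining coins of the online environment. Every $\pi^t$ is a function of $(O,q)$. Since no covered transition depends on $q$, the couple $(z,O)$ is independent of $q$.

Given $z$, the $TJ$ tape entries are independent. Each has $\chi^2$-divergence $\theta\alpha^2$ from its law at $\alpha=0$, and that law does not depend on $z$. Hence

$$I(z;\text{tape})\le TJ\theta\alpha^2=Tg\kappa\alpha^2/2 .$$

Given $z$, the tape is independent of the rest of $O$. Therefore $I(z;O)\le I_0+I(z;\text{tape})\le JSw/24$.

Let $\mu=\mathbb E[z\mid O]$. The coordinates of $z$ are independent, so their mutual informations with $O$ sum to at most $I(z;O)$. Pinsker's inequality then gives

$$\frac1{JSw}\sum_{s,j,u}\mathbb E\,\mu_s(j,u)^2\le\frac{2I(z;O)}{JSw}\le\frac1{12}.$$

Define $\hat\mu_s(q)$ in the same way as $\hat z_s(q)$. Conditioning on $(O,q)$, then using Cauchy–Schwarz and Parseval's identity,

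$$\mathbb E\,\mathrm{avg}_s\,a_{\pi^t}(s)\hat z_s(q)\le\mathbb E\,\mathrm{avg}_s|\hat\mu_s(q)|\le\Big(\frac1k\cdot\frac1{JSw}\sum_{s,j,u}\mathbb E\,\mu_s(j,u)^2\Big)^{1/2}\le\frac1{\sqrt{12k}}.$$

On the other hand, $\hat z_s(q)$ is an average of $k$ independent signs. Its second moment is $1/k$ and its fourth moment is at most $3/k^2$. Hölder's inequality gives $\mathbb E|\hat z_s(q)|\ge1/\sqrt{3k}$. Insert both estimates in Lemma 5 and use $16\sqrt3\le28$. ∎

### D.3 The three terms

Let $S_0$ be the largest power of two not exceeding $N/(20H)$. Then $JS_0\ge N/(640\ell_0)$.

**Estimation.** Take $w=1$, $S=S_0$, $v=H/3$, $\kappa=1$ and $\mathcal N=\emptyset$. The identified widths are zero. The dataset contains $4nJS$ transitions whose law depends on $z$. The same $\chi^2$ bound gives $I_0\le4nJS\theta\alpha^2=2nS\alpha^2$ for a message of any length.

Lemma 6 applies with $\alpha^2=\min\{1,\ JS/(48nS+12T)\}$. The regret is at least $HT\alpha/84=\widetilde\Omega(\mathrm{Est})$.

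**Exploration.** Take $w=1$, $v=H/3$ and $\kappa=\Delta/H$. Let $S$ be the largest power of two not exceeding $\min\{S_0,m/(2J)\}$, so that $JS\ge m/(640\ell_0)$. Let $\mathcal N$ consist of the $2JS\le m$ pairs with actions $\pm1$. Then $I_0=0$.

The values of the winning states, the losing states and the lethal gates do not depend on the uncovered transitions. Because of the safe action, every other state has optimal value in $[v(1-\kappa),v]$, whatever those transitions are. So all identified widths are at most $\Delta/3$.

Lemma 6 applies with $\alpha^2=\min\{1,\ JS/(12T\kappa)\}$. The regret is at least $\Delta T\alpha/84=\widetilde\Omega(\mathrm{Exp})$.

**Compression.** Take $S=S_0$, $v=D/3$ and $\kappa=\Delta/D$. Let $w$ be the smallest power of two with $w\ge48B/(JS)$. For $N\le B\le cN\Gamma/\log N$ and $c$ small enough,

$$4\le w\le61440\,\ell_0B/N\le\Gamma/20 .$$

The size and support constraints therefore hold. Let $g$ be the largest power of two not exceeding $\min\{w,2J/\kappa\}$. Then $\theta\le1$ and $k=w/g\le\max\{1,w\kappa/J\}$.

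Let $\mathcal N$ be the set of test pairs, which has size at most $H\le m$. Whatever their transitions are, all optimal values lie in $[0,v]$, and the initial one is at least $v(1-\kappa)$. The instance thus has widths $(\Delta,D)$.

Even if the sender knows $z$, we have $I_0\le B\le JSw/48$. This is the only use of the bit budget. Lemma 6 applies with $\alpha^2=\min\{1,\ JSk/(24T\kappa)\}$ and gives

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{\phi\,\Delta T}{84}\min\Big\{1,\ \sqrt{\frac J{w\kappa}},\ \sqrt{\frac{JS}{24T\kappa}}\Big\}.$$

Substitute $J=\widetilde\Omega(H)$, $JS=\widetilde\Omega(N)$, $w=\widetilde O(B/N)$ and $\kappa=\Delta/D$. The right side is $\widetilde\Omega(\mathrm{Comp}(B))$.

In each case, the average over $(z,q)$ is a lower bound on the worst-case regret. The maximum of the first two bounds is at least half their sum, which completes the proof of Theorem 3. ∎

## E Technical lemma

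The following reduction is a variant of the subsampling argument of Li et al. (2024).

**Lemma 7 (Trajectory data).** *Suppose the data consist of an even number $K$ of independent trajectories of a behavior policy that visits $x$ with probability $d^{\mathsf b}(x)$. Declare $x$ covered if the first $K/2$ trajectories visit it at least $6n+3L$ times. The data can be coupled with a dataset drawn as in Section 2 for this covered set so that, with probability at least $1-2Ne^{-L}$:*

*(a) the first $2n$ successors of each covered pair in the remaining trajectories exist and equal its samples in that dataset;*

*(b) every pair with $Kd^{\mathsf b}(x)\ge24n+16L$ is covered.*

*Proof.* The numbers $N',N''$ of visits to $x$ in the two halves are independent binomials with mean $\mu=Kd^{\mathsf b}(x)/2$. The bound $\mathbb Ee^{\tau N'}\le\exp(\mu(e^\tau-1))$, valid for all real $\tau$, gives

$$\mathbb Ee^{N'/3-N''}\le1,\qquad\mathbb Ee^{\mu/2-N'}\le1 .$$

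Except with probability $2Ne^{-L}$, every pair thus satisfies $N''\ge N'/3-L$ and $N'\ge\mu/2-L$. This proves (b) and the existence claim in (a).

Generate the second half from independent i.i.d. sequences of successors, one sequence per pair. The first $2n$ entries of these sequences are independent of the first half and form the required dataset. ∎

Sending the covered set takes $N$ bits, and the failure event adds at most one to the expected regret. The identified widths can only decrease when more pairs are covered. Hence Theorem 2 holds for trajectory data, with $m$, $\Delta$ and $D$ defined from the set $\{x:Kd^{\mathsf b}(x)<24n+16L\}$.
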